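# A Short Proof of the General Mean-Squared Error Bounds for the Kiefer-Wolfowitz Stochastic Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

We give a two-step proof of the bounds of Broadie, Cicek and Zeevi on the mean-squared error of the Kiefer-Wolfowitz (KW) algorithm. The idea is to divide the error by its target rate before estimating its square. Convexity then bounds the rescaled mean-squared error by a weighted average of its previous value and a constant. Both cases of the theorem follow at once, for the full range of parameters and without one of the assumptions on the tuning sequences. A short supplement gives explicit constants no larger than the original ones.

*Key words:* stochastic approximation, the Kiefer-Wolfowitz algorithm, mean-squared error, tuning sequences, convexity

## 1. Introduction

**Background and motivation.** The algorithm of Kiefer and Wolfowitz (1952) searches for the maximizer $x^*$ of a function $f$ that can only be observed with noise. Given positive deterministic *tuning sequences* $\{a_n\}$ and $\{c_n\}$, it sets

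$$X_{n+1}=X_n+a_n\,\frac{\widetilde f(X_n+c_n)-\widetilde f(X_n-c_n)}{c_n},\qquad n=1,2,\ldots, \tag{1}$$

where, given $X_n$, the observations $\widetilde f(X_n\pm c_n)$ have means $f(X_n\pm c_n)$. Early bounds on the mean-squared error (MSE), such as those of Derman (1956) and Dupač (1957), use a lemma of Chung (1954) and apply when the sequences are powers of $n$.

Broadie, Cicek and Zeevi (2011), henceforth BCZ, treat general sequences. Their Theorem 1 bounds the MSE by a multiple of $a_n/c_n^2$ or of $c_n^2$, whichever dominates. Their proof combines two estimates on the difference quotient into a recursion involving both the MSE and its square root. It then solves a cruder linear recursion for the early iterates, and defines a threshold and a margin to absorb second-order terms. It ends with two inductions, each closed by solving a quadratic inequality for the unknown constant. (References to BCZ use the numbering of the March 2010 manuscript.)

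Among later work, the closest in method is Dereich and Müller-Gronbach (2015, Proposition 2.2 and Theorem 2.4), on biased Robbins-Monro schemes with general step sizes. They rescale the iterates before estimating the conditional mean, and they control a normalized variance sum by the weighted-average step that also ends our proof. Their argument covers all moments $p\ge2$ and uses an inequality of Burkholder-Davis-Gundy type. It assumes a uniformly bounded deviation from a fixed drift; see Remark 1.

Hu and Fu (2025) give finite-time bounds for finite-difference schemes on convex problems, and Jiang et al. (2024) extend Chung's lemma to linear recursions with general coefficients. For contractive schemes, Chen and Maguluri (2026) survey the usual method of deriving a drift inequality and unrolling it. Chandak (2026) obtains such an inequality by bounding a norm and then squaring.

**Main contributions.** We prove the theorem of BCZ from the mean value theorem, the decomposition of a second moment into squared mean and variance, and the convexity of $y\mapsto y^2$. The proof needs one estimate on the difference quotient and no auxiliary lemma. It has no nonlinear recursion for the MSE, no second-order terms to track, no division into cases and no quadratic to solve. We know of no shorter proof.

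The individual ingredients are known. Writing the difference quotient in terms of the slopes $f'(x)/(x-x^*)$ is the first step of BCZ. Bounding the modulus of the noiseless update and adding the variance afterwards goes back to Dvoretzky (1956). What we add is their arrangement: rescale by the *sum* of the two rates, and only then apply convexity. Remark 2 explains why the order matters.

**Remainder of the paper.** Section 2 states the theorem and discusses its constants and assumptions. Section 3 gives two extensions, and Section 4 contains the proofs.

## 2. Error Bounds and Their Implications

### 2.1. Bounds on the mean-squared error

Write $b_n:=\mathbb E(X_n-x^*)^2$. As in BCZ, whose constants involve $b_1$, we take $b_1<\infty$, and we suppose that

$$\operatorname{Var}\big[\widetilde f(X_n+c_n)-\widetilde f(X_n-c_n)\mid X_n=x\big]\le\sigma^2<\infty\quad\text{for all } x \text{ and } n. \tag{2}$$

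The function $f$ is differentiable and satisfies, for constants $0<K_0\le K_1$:

(F1) $K_0|x-x^*|\le|f'(x)|\le K_1|x-x^*|$ for all $x\in\mathbb R$.

(F2) $f'(x)(x-x^*)<0$ for all $x\ne x^*$.

*Remark 1.* **(Objective function)** These conditions make $f$ neither concave nor Lipschitz-smooth, as $f'(x)=-x(2+\sin x)$ shows. In this example the difference between $(f(x+c)-f(x-c))/c$ and $2f'(x)$ is unbounded in $x$. Results for gradient methods with bounded bias therefore do not apply directly.

The conditions of BCZ on the tuning sequences involve positive constants $A$, $\tau_1$ and $\tau_2$:

(S1) $a_n/c_n^2\le(a_{n+1}/c_{n+1}^2)(1+Aa_{n+1})$ for all $n\ge1$.

(S2) $c_n^2\le c_{n+1}^2(1+Aa_{n+1})$ for all $n\ge1$.

(S3) $a_n\to0$.

(S4) Either (i) $c_n^4\le\tau_1a_n$ for all $n\ge1$, or (ii) $c_n^4\ge\tau_2a_n$ for all $n\ge1$.

BCZ also assume that $\{c_n\}$ is bounded, which we do not need. Their main theorem is the bound (4) below.

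**Theorem 1.** *Let $\{X_n\}$ follow (1). Assume (2), (F1), (F2) and (S1)-(S3), with $A<4K_0$. Then*

$$\mathbb E(X_{n+1}-x^*)^2\le C\left(c_n^2+\frac{a_n}{c_n^2}\right)\quad\text{for all } n\ge1, \tag{3}$$

*where $C$ is the finite constant in (11). In particular, for all $n\ge1$,*

$$\mathbb E(X_{n+1}-x^*)^2\le\begin{cases}C_1\,a_n/c_n^2&\text{under (S4)(i)},\\[2pt] C_2\,c_n^2&\text{under (S4)(ii)},\end{cases} \tag{4}$$

*with $C_1=(1+\tau_1)C$ and $C_2=(1+1/\tau_2)C$.*

*Proof outline.* Throughout, put

$$L:=K_1-K_0,\qquad \delta:=2K_0-A/2>0.$$

For small $a_n$, a noiseless step multiplies the distance to $x^*$ by at most $1-2K_0a_n$ and adds at most $La_nc_n$. The target rate $s_n=(c_n^2+a_n/c_n^2)^{1/2}$ shrinks by a factor of at most $1+Aa_n/2$. Measured in units of $s_n$, the distance after a noiseless step is therefore at most a weighted average of its old value and $L/\delta$, with weights $1-\delta a_n$ and $\delta a_n$. Convexity passes this to the squares, and the noise adds at most $\sigma^2a_n$. The complete proof is in Section 4.

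*Remark 2.* **(Order of the steps)** Bounding the square of an average by the average of the squares replaces a coefficient $(1-t)^2$ by $1-t$, which gives up half of the contraction. Done before rescaling, this leaves the factor $1-2K_0a_n$ and proves the theorem only for $A<2K_0$. Done after rescaling, it gives up only half of the surplus over what the tuning sequences require. Any positive surplus is enough, so the whole range $A<4K_0$ is covered with no parameter to tune.

### 2.2. Implications

**2.2.1. Recovering the original constants.** The constants in Theorem 1 are the ones that keep the proof short. The same one-step inequality also yields those of BCZ, whose notation we now recall.

Put $g_n:=1-4K_0a_n+8K_1^2a_n^2$. The ratio $[1-g_n(1+Aa_n)]/a_n$ tends to $4K_0-A>0$. Let $n_0$ be the first index from which it stays positive, and let $\zeta>0$ be its infimum over $n\ge n_0$. Thus

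$$g_n(1+Aa_n)\le1-\zeta a_n\quad\text{for } n\ge n_0. \tag{5}$$

Set $B_1:=b_1$ and

$$B_{n+1}:=(g_n+2K_1a_nc_n)B_n+2K_1a_nc_n+\sigma^2a_n^2/c_n^2+2K_1^2a_n^2c_n^2. \tag{6}$$

This is the recursion that BCZ solve to define $B_n$. The closed form in their (29) has an indexing slip, so we use the recursion itself.

**Proposition 1.** *Under the assumptions of Theorem 1, $b_n\le B_n$ for all $n$, and (4) also holds with*

$$\begin{aligned}
C_1&=\max\left\{\left(\frac{2L\sqrt{\tau_1}}{\zeta}+\frac{\sigma}{\sqrt\zeta}\right)^2,\ \max_{1\le n\le n_0}\frac{c_n^2B_{n+1}}{a_n}\right\},\\
C_2&=\max\left\{\left(\frac{2L}{\zeta}+\frac{\sigma}{\sqrt{\tau_2\zeta}}\right)^2,\ \max_{1\le n\le n_0}\frac{B_{n+1}}{c_n^2}\right\}.
\end{aligned} \tag{7}$$

The constants (35) and (38) of BCZ arise from (7) by increasing $L$ to $K_1$ and adding nonnegative terms inside the squares. Hence (4) holds with their constants too. The proof of Proposition 1 uses a recursion whose constant-coefficient form appears in Dalalyan and Karagulyan (2019, Lemma 1).

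**2.2.2. Non-necessity of (S4).** Bound (3) allows the dominant term to alternate. For example, take

$$a_n=\theta/n,\qquad c_n=n^{-1/4+\frac18\sin\log\log(n+2)},\qquad \theta>3/(2K_0).$$

As a function of real $n\ge1$, $\log c_n$ has derivative at most $1/(2n)$ in absolute value. Consecutive terms of $\{c_n^2\}$, and of $\{a_n/c_n^2\}$, therefore have ratio at most $(1+1/n)^2\le1+6/(n+1)$. So (S1)-(S3) hold with $A=6/\theta<4K_0$. The ratio $c_n^4/a_n$ has lower limit $0$ and upper limit $\infty$, so (S4) fails. Nevertheless, (3) shows that the MSE is $O(n^{-1/4})$.

## 3. Further Extensions

The second step of the proof uses the algorithm only through the one-step inequality (9). Two other results of BCZ follow by checking that inequality.

**Truncation.** Suppose that $X_1\in I_1$ and that each new iterate $X_n$ is projected onto $I_n=[l+c_n,u-c_n]$, where every $I_n$ contains $x^*$. Projection does not increase the distance to $x^*$, so (9) remains true. Theorem 1 then holds with (F1) and (F2) required only on $[l,u]$.

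**Smoother functions.** Suppose in addition that $|f'''|\le T$, and replace (S2) by $c_n^4\le c_{n+1}^4(1+Aa_{n+1})$. By Taylor's theorem, $(f(x+c)-f(x-c))/c$ is within $Tc^2/3$ of $2f'(x)$. Hence (9) holds with $Ta_nc_n^2/3$ in place of $La_nc_n$. Step 2, with $s_n^2=c_n^4+a_n/c_n^2$ and with $T/3$ in place of $L$, bounds $b_{n+1}$ by a constant multiple of $c_n^4+a_n/c_n^2$. This contains both cases of Theorem 2 of BCZ.

## 4. Proofs

By translation we may assume $x^*=0$.

### Proof of Theorem 1

**Step 1:** By (F1) and (F2), for every $y$ there is a $k\in[K_0,K_1]$ with $f'(y)=-ky$. Apply the mean value theorem to $t\mapsto f(x+t)-f(x-t)$ on $[0,c_n]$. It gives $t\in(0,c_n)$ and $k,k'\in[K_0,K_1]$ such that

$$\begin{aligned}
\mathbb E[X_{n+1}\mid X_n=x]&=x+a_n\big[f'(x+t)+f'(x-t)\big]\\
&=\big(1-(k+k')a_n\big)x-(k-k')a_nt.
\end{aligned} \tag{8}$$

The coefficient of $x$ has modulus at most $\lambda_n:=\max\{1-2K_0a_n,\ 2K_1a_n-1\}$. A second moment is the squared mean plus the variance, so (2) gives

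$$\mathbb E[X_{n+1}^2\mid X_n]\le\big(\lambda_n|X_n|+La_nc_n\big)^2+\sigma^2a_n^2/c_n^2. \tag{9}$$

In particular, every $b_n$ is finite.

**Step 2:** Put $s_n:=(c_n^2+a_n/c_n^2)^{1/2}$ and $Y_n:=|X_{n+1}|/s_n$. By (S3), choose $N\ge1$ such that $(K_0+K_1)a_n\le1$ for all $n>N$. For such $n$ we have $\lambda_n=1-2K_0a_n\ge0$ and $0<\delta a_n<1$. Adding (S1) and (S2) gives $s_{n-1}^2\le(1+Aa_n)s_n^2$, and so

$$\lambda_ns_{n-1}\le(1-2K_0a_n)(1+Aa_n/2)\,s_n\le(1-\delta a_n)\,s_n.$$

Divide (9) by $s_n^2$, use $c_n\le s_n$ and $a_n/c_n^2\le s_n^2$, and then apply the convexity of the square:

$$\begin{aligned}
\mathbb E[Y_n^2\mid X_n]&\le\Big((1-\delta a_n)Y_{n-1}+\delta a_n\frac L\delta\Big)^2+\sigma^2a_n\\
&\le(1-\delta a_n)Y_{n-1}^2+\delta a_n\Big(\frac{L^2}{\delta^2}+\frac{\sigma^2}{\delta}\Big).
\end{aligned} \tag{10}$$

Taking expectations gives $\mathbb EY_n^2\le\max\{\mathbb EY_{n-1}^2,\ L^2/\delta^2+\sigma^2/\delta\}$ for $n>N$. Hence, for all $n\ge1$,

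$$\frac{b_{n+1}}{s_n^2}=\mathbb EY_n^2\le C:=\max\left\{\frac{L^2}{\delta^2}+\frac{\sigma^2}{\delta},\ \max_{1\le j\le N}\frac{b_{j+1}}{s_j^2}\right\}. \tag{11}$$

This is (3). Finally, $s_n^2\le(1+\tau_1)a_n/c_n^2$ under (S4)(i), and $s_n^2\le(1+1/\tau_2)c_n^2$ under (S4)(ii), which gives (4). Q.E.D.

### Proof of Proposition 1

**Step 1:** Define

$$(w_n,P,Q):=\begin{cases}\big(\sqrt{a_n}/c_n,\ 2L\sqrt{\tau_1}/\zeta,\ \sigma/\sqrt\zeta\big)&\text{under (S4)(i)},\\[2pt] \big(c_n,\ 2L/\zeta,\ \sigma/\sqrt{\tau_2\zeta}\big)&\text{under (S4)(ii)}.\end{cases}$$

In either case,

$$w_{n-1}^2\le(1+Aa_n)w_n^2,\qquad Lc_n\le\tfrac12\zeta Pw_n,\qquad \sigma^2a_n/c_n^2\le\zeta Q^2w_n^2.$$

Put $u_n:=\sqrt{b_{n+1}}/w_n$. Fix $n>n_0$ and let $\rho:=\lambda_n\sqrt{1+Aa_n}\ge0$. Both $(1-2K_0a_n)^2$ and $(1-2K_1a_n)^2$ are at most $g_n$, so $\lambda_n^2\le g_n$. By (5), $\rho<1$ and $\zeta a_n\le1-\rho^2\le2(1-\rho)$. Take expectations in (9), use $\mathbb E|X_n|\le\sqrt{b_n}$ and divide by $w_n^2$:

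$$u_n^2\le\big(\rho u_{n-1}+(1-\rho)P\big)^2+(1-\rho^2)Q^2.$$

With $R:=\max\{Q,\ u_{n-1}-P\}$, the right side is at most

$$(P+\rho R)^2+(1-\rho^2)R^2=P^2+2\rho PR+R^2\le(P+R)^2.$$

Thus $u_n\le\max\{u_{n-1},\ P+Q\}$ for $n>n_0$. This proves (4) with the constants (7), but with $b_{n+1}$ in place of $B_{n+1}$.

**Step 2:** It remains to check that $b_n\le B_n$. The conditional mean (8) has the form $x-a_n(\alpha x+\beta)$, with $2K_0\le\alpha\le2K_1$ and $|\beta|\le K_1c_n$. Since $(\alpha x+\beta)^2\le2\alpha^2x^2+2\beta^2$, its square is at most

$$g_nx^2+2K_1a_nc_n|x|+2K_1^2a_n^2c_n^2.$$

Use $|x|\le1+x^2$, add the conditional variance and take expectations. This shows that $\{b_n\}$ satisfies (6) with "$\le$" in place of equality. The coefficient of $B_n$ in (6) is positive and $b_1=B_1$, so $b_n\le B_n$ for all $n$. Q.E.D.
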